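# Optimal Step Sizes for Learning the Terminal Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The terminal representation (TR) of Esterhuysen and Jonsson gives the optimal values of a linearly-solvable MDP for every choice of terminal rewards. It comes with a temporal-difference rule that converges in the limit. We determine how fast step sizes can make this rule. In environments of horizon $H$, the best schedule needs $\Theta(H\log^2H+H/\varepsilon^2)$ sweeps of data to reach relative root-mean-square error $\varepsilon$. The upper bound comes from an explicit recursive schedule that leaves the update itself unchanged. The lower bound holds on a single corridor, for every schedule with values in $[0,1]$ and every way of averaging the iterates. At fixed accuracy, the rule is therefore a factor $\Theta(\log^2H)$ slower than estimating a model. The best non-increasing schedule needs $\Theta(H^{3/2}/\sqrt{\log H})$ sweeps, so letting the step sizes rise and fall gives a polynomial speed-up.

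## 1 Introduction

The terminal representation [1] records the reward-weighted probability of reaching each terminal state. Its authors prove that a temporal-difference (TD) rule learns it under Robbins–Monro step sizes [1, Theorem 4.2]. They do not give a rate.

The appropriate measure of accuracy is relative error. Entries of the TR can be exponentially small in the horizon, and values are recovered by taking logarithms. A table of zeros may have tiny absolute error and still say nothing about the values.

We ask how far the convergence theorem can be improved by choosing the step sizes, and obtain three answers:

- **Acceleration** - A recursive schedule reaches relative error $\varepsilon$ in $O(H\log^2H+H/\varepsilon^2)$ sweeps.
- **Optimality** - No schedule improves on this by more than a constant factor, even with iterate averaging.
- **Cost of monotonicity** - At fixed accuracy, non-increasing schedules need $\Theta(H^{3/2}/\sqrt{\log H})$ sweeps.

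The optimality result is the main technical contribution. It rests on the rule keeping only one estimate per state, which confines the flow of information to a planar network.

## 2 Background

**Layered environments:** We consider linearly-solvable MDPs [2] with non-terminal layers $\mathcal S_1,\dots,\mathcal S_H$, where $H\ge2$, and terminal states $\mathcal S_{H+1}=\mathcal T$. Under the default policy, a state in $\mathcal S_h$ produces an *outcome* $(r,s')$ with $r<0$ and $s'\in\mathcal S_{h+1}$. As in [1, Section 6], the reward may depend on the action.

For $p\le1/2$, let $\mathcal C(H,p)$ be the class of such environments in which every possible outcome has probability at least $p$.

**Terminal representation:** At temperature $\lambda$, let $D_h(s,u)=\mathbb E[e^{r/\lambda}\mathbf 1\{s'=u\}\mid s]$. The rows of the TR $M$ in layer $h$ form the matrix
$$M_h=D_hD_{h+1}\cdots D_H.$$
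If $y$ is the vector of exponentiated terminal rewards, the exponentiated optimal values are $z=My$.

**Learning rule:** A *sweep* supplies one independent outcome at each state. Layers are processed in increasing order, as in an episode. Section 6 treats episodes themselves.

Let $\widehat D_{k,h}$ be the matrix whose row $s$ has the single non-zero entry $e^{r/\lambda}$, in column $s'$, where $(r,s')$ is the outcome at $s$ in sweep $k$. The rule of [1] is
$$\widehat M_{k,h}=(1-\alpha_{k,h})\widehat M_{k-1,h}+\alpha_{k,h}\widehat D_{k,h}\widehat M_{k-1,h+1}.\tag{1}$$
Here $\widehat M_{k,H+1}=I$, and we start from $\widehat M_{0,h}=0$ for $h\le H$.

**Schedules:** A *schedule* of length $n$ consists of step sizes $\alpha_{k,h}\in[0,1]$ and, for each layer, a probability vector $(\pi_{k,h})_{k\le n}$. Its output is $\overline M_h=\sum_k\pi_{k,h}\widehat M_{k,h}$. This includes the last iterate and Polyak averaging.

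The schedule is *$\varepsilon$-accurate* if
$$\mathbb E\big(\overline M(s,\tau)-M(s,\tau)\big)^2\le\varepsilon^2M(s,\tau)^2\qquad\text{for all }s,\tau.$$
By Minkowski's inequality, the same relative bound then holds for each entry of $\overline My$, for every $y\ge0$.

**The corridor:** Our hard instance has one state per layer and one terminal state. The default policy chooses uniformly between two actions. Both advance one layer, and they have $e^{r/\lambda}=1/4$ and $3/4$. In the corridor, a sweep is exactly an episode.

## 3 Related work

Rule (1) is a vector-valued form of Todorov's Z-learning [2]. For absolute error, ordinary TD learning is minimax optimal up to logarithms with conventional step sizes [3, 4]. Those bounds give no useful control of exponentially small entries. Naskar et al. [5] use relative error in finite-time upper bounds for discounted exponential-utility learning. We know of no earlier result that identifies the best schedule for (1). Recursive schedules are known to accelerate gradient descent [6, 7], where they reduce optimisation error rather than sampling variance.

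Unrolling (1) gives a backward random walk, as in the random average process [8]. The output is then the partition function of a directed polymer. The exponent $3/2$ for conventional schedules corresponds to the known intermediate-disorder scaling of such polymers [9]. The leading part of our variance recursion, $V\mapsto V+V^2/2$, is that of the diamond hierarchical lattice [10]. Our construction realises this lattice with step sizes alone.

The closest mathematical work concerns unpredictable paths, introduced by Benjamini, Pemantle and Peres [11] and sharpened in [12, 13]. Arias-Castro et al. [14] use them to hide a path in noise, with bounds that differ by a power of a logarithm. Those paths have memory, while step sizes can only generate planar Markov paths. Our lower bound exploits this restriction. It borrows a projection argument from Gao's quantum union bound [15], a comparison in the spirit of the censoring inequality [16], and Calderón–Zygmund stopping squares.

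## 4 Optimal step sizes for the terminal representation

**The schedule:** Let $J=\lceil\log_2(H+1)\rceil$, and group the sweeps into *slots* of $B=\lceil20J/p\rceil$ sweeps. In each slot a layer is *idle* or *active*. An idle layer has step size zero. An active layer uses step size $1/i$ for its $i$-th update since its counter was last reset, so it holds a plain average of targets.

Define $w_1=1$ and $w_{j+1}=2(w_j+j^2)$. The routine $\mathsf R_j$ acts on $2^j-1$ consecutive layers. The routine $\mathsf R_1$ activates its one layer for one slot. To define $\mathsf R_{j+1}$, let a *pass* consist of three consecutive stages:

1. Run $\mathsf R_j$ on the last $2^j-1$ layers.
2. Activate the middle layer for $j^2$ slots.
3. Run $\mathsf R_j$ on the first $2^j-1$ layers.

The middle layer and the layer after it reset their counters at their first update in each pass. The routine $\mathsf R_{j+1}$ runs two overlapping passes, with the second starting $w_j+j^2$ slots after the first. Its first layer averages over both passes.

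For example, $\mathsf R_2$ activates layer 3 in slots 1 and 3, layer 2 in slots 2 and 4, and layer 1 in slots 3 and 5.

The full schedule runs $\lceil5/(pB\varepsilon^2)\rceil$ copies of $\mathsf R_J$, started $w_J$ slots apart. Layer 1 averages over all of them. Layers with index above $H$ are omitted.

**Theorem 4.1.** *For $0<\varepsilon\le1$, these step sizes, with suitable averaging weights, are $\varepsilon$-accurate on every environment in $\mathcal C(H,p)$. The output is unbiased, and for layer 1 it is the last iterate. The number of sweeps is at most*
$$14H\Big(JB+\frac5{p\varepsilon^2}\Big)=O\Big(\frac{H\log^2H+H/\varepsilon^2}{p}\Big).$$

*Proof.* See Appendix A.2. ∎

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for $0<\varepsilon\le1/4$, every schedule that is $\varepsilon$-accurate at the first state of the corridor has length*
$$n\ge c\,\big(H\log^2H+H/\varepsilon^2\big).$$

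*Proof.* See Appendix A.3. ∎

For fixed $p$, the two bounds agree up to a constant factor, simultaneously in $H$ and $\varepsilon$.

## 5 Structure of the learning rule

**Paths:** Start a walker in layer 1, at sweep $k$ with probability $\pi_{k,1}$. From $(k,h)$ it *moves* to $(k-1,h+1)$ with probability $\alpha_{k,h}$, and otherwise goes to $(k-1,h)$.

Let $k_h$ be the sweep at which it leaves layer $h$. Let $\nu$ be the law of $(k_1,\dots,k_H)$, restricted to the event that all $H$ moves happen before the sweeps run out. Write $|\nu|$ for its mass, $k_A=(k_h)_{h\in A}$, and
$$V_\chi(\nu)=\sum_{\emptyset\ne A\subseteq\{1,\dots,H\}}\chi^{|A|}\sum_{\mathbf j}\nu(k_A=\mathbf j)^2.$$

**Lemma 5.1.** *On $\mathcal C(H,p)$, each non-zero entry of $M_1$ is estimated with relative mean squared error at most $(1-|\nu|)^2+V_{1/p}(\nu)$. On the corridor, this error equals $(1-|\nu|)^2+V_{1/4}(\nu)$.*

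*Proof.* See Appendix A.1. ∎

**The two logarithms:** Informally, variance arises when two independent walkers use the same sample. Walkers that have met tend to meet again, and our schedule separates them at each of $\log H$ scales. Every scale adds variance, which requires slots of length $\log H$. Every scale also adds waiting time, which gives the second logarithm.

**Comparison with a model:** Multiplying the empirical means of the $\widehat D_{k,h}$ gives an unbiased estimate with relative variance at most $(1+1/(pn))^H-1$, by the rules in Appendix A.1. Thus $O(H/(p\varepsilon^2))$ sweeps suffice for a learner that stores a model. The term $H\log^2H$ is a cost of rule (1).

**Scope of the lower bound:** Theorem 4.2 extends in four ways.

- *Visit counts and randomisation.* The corridor's state sequence is deterministic. The bound therefore covers step sizes that depend on the visited states and, by conditioning, on independent randomness.
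- *State-dependent rewards.* Give all states the same reward. Let each corridor state either advance or fall into a lane leading to a second terminal, with equal probabilities. Under sweeps, the error formula holds with $V_1\ge V_{1/4}$.
- *Initialisation.* A fixed initial table adds a term that does not depend on the last layer's rewards. Suppose the output is $\varepsilon$-accurate both on the corridor and after halving $e^{r/\lambda}$ in that layer. Subtracting the two outputs shows that zero initialisation is $3\varepsilon$-accurate.
- *Backward replay.* The proof also applies if each sweep is processed in reverse order. One takes $x_h=n-k_h$ in Appendix A.3.

**Limitations:** The upper bounds require layered environments. The lower bounds concern mean squared error, and we do not claim them for error in probability. They do not cover step sizes that leave $[0,1]$ or depend on observed actions or rewards. They also rely on data arriving in sweeps: with a simulator, one could finish each layer before sampling the preceding one. The constants are not optimised.

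## 6 Additional properties: monotone schedules and episodic sampling

**Monotone schedules:** Call a schedule *flat* if
$$\sum_k\big(\max_h\alpha_{k,h}-\min_h\alpha_{k,h}\big)\le1.$$
A schedule is flat if its step sizes are non-increasing in the order of use. It is also flat if they depend only on the sweep index.

**Theorem 6.1.** *Fix $p$. For all large $H$ and $1/H\le\varepsilon\le1/4$, the shortest flat schedule that is $\varepsilon$-accurate on $\mathcal C(H,p)$ has length*
$$\Theta\Big(H^{3/2}\big/\sqrt{\log(1+\varepsilon^4H)}\Big).$$
*The lower bound holds on the corridor. A constant step size with tail averaging attains it.*

*Proof.* See Appendix A.4. ∎

**Episodes:** The acceleration also works along trajectories of the default policy.

**Theorem 6.2.** *Consider an environment in $\mathcal C(H,p)$ with $S$ non-terminal states, and let $0<\varepsilon,\delta\le1$. Suppose that independent default-policy episodes visit each such state with probability at least $q$. There are step sizes, depending only on time and visit counts, that use*
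$$O\Big(\frac H{pq}\Big(\log H\,\log\frac S{\varepsilon\delta}+\frac1{\varepsilon^2}\Big)\Big)$$
*episodes and whose averaged output equals an $\varepsilon$-accurate estimator with probability at least $1-\delta$.*

*Proof.* See Appendix A.5. ∎

## 7 Conclusion

With the best step sizes, the TD rule for the terminal representation needs $\Theta(H\log^2H+H/\varepsilon^2)$ sweeps in layered environments. At fixed accuracy, this improves on every non-increasing schedule by a factor $H^{1/2-o(1)}$, and leaves a factor $\log^2H$ that no schedule can remove. It remains open whether a similar acceleration exists in environments with cycles, or whether step sizes outside $[0,1]$ can do better.

## A Theory

Throughout, $C$ and $c$ are positive absolute constants that may change between lines. $\operatorname{Ent}$ is Shannon entropy in nats.

### A.1 Proof of Lemma 5.1

Say that a random non-negative matrix $G$ has *noise* $V$ if, entrywise,
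$$\mathbb E[G\otimes G]\le(1+V)\,\mathbb EG\otimes\mathbb EG.$$
We use three rules.

- $\widehat D_{k,h}$ has noise $1/p$, because $\widehat D_{k,h}\le D_h/p$ entrywise.
- The mean of $N$ independent copies of $G$ has noise $V/N$.
- In a product of independent matrices, the factors $1+V$ multiply.

Unrolling (1) gives
$$\overline M_1=\sum_{\mathbf k}\nu(\mathbf k)\,\widehat D_{k_1,1}\cdots\widehat D_{k_H,H},$$
whose mean is $|\nu|M_1$. Samples from different layers or sweeps are independent. Hence, with $\chi=1/p$, the relative second moment of an entry is at most
$$\sum_{\mathbf k,\mathbf k'}\nu(\mathbf k)\nu(\mathbf k')\prod_h\big(1+\chi\mathbf 1\{k_h=k_h'\}\big)=|\nu|^2+V_\chi(\nu).$$
On the corridor, $\widehat D_{k,h}/D_h$ is uniform on $\{1/2,3/2\}$, so equality holds with $\chi=1/4$. ∎

### A.2 Proof of Theorem 4.1

Pad the environment to $2^J-1$ layers by inserting identity transitions just before the terminal states. These layers hold $I$ whenever they are read, so omitting them changes nothing.

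**The passes do not interfere.** A layer is *read* when the preceding layer is active. The *input* of a routine is the layer just after its last layer. We claim that in $\mathsf R_j$:

1. The input is read only during the first $w_j$ slots.
2. The first layer is active only during the last $w_j$ slots.
3. For every other layer, all slots in which it is active or read lie in an interval of $w_j$ slots. It is never active and read in the same slot.

This is clear for $j=1$. In one pass of $\mathsf R_{j+1}$, the layer after the middle is active within $w_j$ slots and is then read for $j^2$ slots. The middle layer is active for $j^2$ slots and is then read within $w_j$ slots. So each layer is in use during an interval of at most $w_j+j^2$ slots.

The delay makes these intervals disjoint for the two passes. Together they span at most $w_{j+1}$ slots, and all three claims follow. For the same reason, copies of $\mathsf R_J$ started $w_J$ slots apart do not interfere.

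**Variance.** Suppose the input of $\mathsf R_j$ is constant while it is read. By induction, the targets of the first layer average to $G_j$ times the input, for a random matrix $G_j$ of the following form.

The matrix $G_1$ is a mean of $B$ samples. The matrix $G_{j+1}$ is the mean of two independent products $G_j'\,\overline D\,G_j''$. Here $\overline D$ is a mean of $j^2B$ samples from the middle layer, and the three factors are independent. In particular, $\mathbb EG_J=M_1$.

Put $\eta=1/(pB)\le1/(20J)$. Then $G_j$ has noise $V_j$, where $V_1=\eta$ and
$$V_{j+1}=\tfrac12\big[(1+V_j)^2(1+\eta/j^2)-1\big].$$
If $V_j\le1$, this is at most $V_j+V_j^2/2+2\eta/j^2$. Therefore, if $V_1,\dots,V_j\le5\eta$ and $j<J$,
$$V_{j+1}\le\eta+\tfrac{25}2J\eta^2+\tfrac{\pi^2}3\eta\le5\eta.$$
Averaging $\lceil5\eta/\varepsilon^2\rceil$ independent copies gives noise at most $\varepsilon^2$ in layer 1.

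For a layer $h>1$, repeat the calculation with the samples of layers $1,\dots,h-1$ replaced by identity matrices. The output becomes a deterministic convex combination of the iterates of layer $h$. It has mean $M_h$ and noise at most $\varepsilon^2$. This defines the weights $\pi_{k,h}$.

**Length.** We have $w_j/2^j\le\frac12+\sum_ii^2/2^i<7$. The number of slots $n_j$ in $\mathsf R_j$ satisfies $n_1=1$ and
$$n_{j+1}=2n_j+w_j+2j^2\le2n_j+w_{j+1}.$$
Thus $n_j\le7j2^j$. Since $2^J\le2H$, the number of sweeps is at most
$$B\big(n_J+5\eta w_J/\varepsilon^2\big)\le14H\big(JB+5/(p\varepsilon^2)\big).$$
The proof applies to any integer $B\ge20J/p$. ∎

### A.3 Proof of Theorem 4.2

To *resample* a point in an interval $I\subseteq[0,1]$ means to replace it by a uniform point of $I$ if it lies in $I$, and otherwise to leave it alone. This preserves the uniform law. We first show that local resampling cannot create drift.

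**Lemma A.1.** *Let $U$ be uniform on $[0,1]$. Obtain $U'$ by $N$ successive stages, where stage $i$ resamples in a fixed finite sequence of subintervals of an interval $I_i$. Then*
$$\mathbb E(U'-U)^2\le\tfrac13\sum_i|I_i|^3.$$

*Proof.* On $L^2[0,1]$, resampling in an interval acts as the orthogonal projection that averages over that interval. Let $K_i$ be the operator of stage $i$, let $\Pi_i$ average over all of $I_i$, and let $u$ be the identity function. Then
$$\mathbb E(U'-U)^2=2\langle u,u-K_1\cdots K_Nu\rangle.$$

A non-decreasing function $\phi$ has a convex primitive $\Phi(t)=\int_0^t\phi$. Averaging over an interval replaces $\Phi$ there by its chord. This operation preserves convexity and the pointwise order of primitives. The primitive of $K_i\phi$ is convex and equals $\Phi$ outside $I_i$, so it lies below the primitive of $\Pi_i\phi$.

By induction, the primitive of $K_1\cdots K_Nu$ lies below that of $\Pi_1\cdots\Pi_Nu$. Since $\langle u,\phi\rangle=\Phi(1)-\int\Phi$, and averaging preserves $\Phi(1)$,
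$$\mathbb E(U'-U)^2\le2y,\qquad y:=\langle u,u-\Pi_1\cdots\Pi_Nu\rangle.$$

Set $\phi_{N+1}=u$, $\phi_i=\Pi_i\phi_{i+1}$ and $e_i=\phi_{i+1}-\phi_i$. Then $y=\sum_i\langle u-\Pi_iu,e_i\rangle$, and
$$\sum_i\|e_i\|^2=\|u\|^2-\|\phi_1\|^2\le2y.$$
Cauchy–Schwarz gives $y\le2\sum_i\|u-\Pi_iu\|^2=\frac16\sum_i|I_i|^3$. ∎

The proof of the theorem compares two bounds on how well the walker's present predicts its future. Small variance makes the future hard to predict (Step 3). Planarity makes it predictable unless $n$ is large (Steps 4–6).

**Step 1: Reduction to a lattice path.** By Lemma 5.1, $|\nu|\ge3/4$ and $V_{1/4}(\nu)\le\varepsilon^2$. Keeping only singletons $A$ and applying Cauchy–Schwarz gives $n\ge9H/(64\varepsilon^2)$. It remains to prove $n\ge cH\log^2H$ for large $H$.

Normalise $\nu$ to a probability measure. Put $x_0=0$ and $x_h=n+1-h-k_h$. This sequence is non-decreasing. It describes a lattice path through the *sites* $(h,x)$ with $x_{h-1}\le x\le x_h$, each of whose steps increases $h$ or $x$ by one. We call $h$ the *row*.

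The probability of a path is proportional to a product of weights on its steps. The averaging weights are absorbed into the steps that leave row 1. The path is therefore a Markov chain on sites.

Keep only the first $2^J$ rows, where now $J=\lfloor\log_2H\rfloor$, and rename $H=2^J$. Suppose for a contradiction that $n\le mH$, where $m=\lfloor c_0J^2\rfloor$ and $c_0$ is a small constant. Then $0\le x_h<mH$. For an independent copy $x'$,
$$\sum_{A\ne\emptyset}4^{-|A|}\,\mathbb P(x_A=x'_A)\le1/9.\tag{2}$$

Draw site $(h,x)$ at the point $(h-1,x/m)\in[0,H)^2$. We use half-open dyadic squares $Q$ of side $\ell(Q)\ge1$. Let $f(Q)$ be the probability that the path visits a site in $Q$, and put $\rho(Q)=\sum_{(h,x)\in Q}\mathbb P(x_h=x)$.

Let $a$ be a uniform row, independent of the path. Put $v=(a,x_a)$, and let $Q_t(v)$ be the dyadic square of side $t$ containing $v$. Define
$$\Psi(t)=\mathbb E\log\frac{\rho(Q_t(v))}{t^2}=\log H-\operatorname{Ent}(Q_t(v))-2\log t.$$
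Each square has four children, so $\Psi$ is non-increasing. Also $\Psi(H)=-\log H$.

Let $\bar e=H^{-1}\sum_h\operatorname{Ent}(x_h)$. Jensen's inequality and the singletons in (2) give $\bar e\ge\log H$. A unit square contains $m$ sites, so
$$\bar e\le\log m-\Psi(1),\qquad\text{and hence}\qquad\Psi(1)-\Psi(H)\le\log m.\tag{3}$$

**Step 2: The path as a resampling process.** Let $F_h(x)=\mathbb P(x_h\le x)$, and give site $(h,x)$ the interval
$$I_{h,x}=\big(F_h(x-1),\,F_{h-1}(x)\big].$$
Its length is the probability of visiting that site. Start with a uniform point and resample it in these intervals, row by row and in increasing $x$.

After a redraw at $(h,x)$, there are two cases:

- The point lands in $(F_h(x-1),F_h(x)]$. Its next redraw is at $(h+1,x)$.
- The point lands in $(F_h(x),F_{h-1}(x)]$. Its next redraw is at $(h,x+1)$.

The lengths of these two intervals are the probabilities that the path takes the corresponding steps. By the Markov property, the redraw sites have the law of the path, and we identify the two.

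Let $U_h$ be the point after row $h$. It is uniform on $[0,1]$. Given the path, the $U_h$ are independent and uniform on $(F_h(x_h-1),F_h(x_h)]$. We need two further facts.

First, the intervals of all sites in a rectangle $R=[h,h']\times[x,x']$ lie in $(F_{h'}(x-1),F_{h-1}(x')]$. This interval has length $f(R)$, because the path visits $R$ exactly when $x_{h-1}\le x'$ and $x_{h'}\ge x$.

Second, if $h<h'$ and $x>x'$, then $I_{h,x}$ and $I_{h',x'}$ are disjoint, since $F_{h'-1}(x')\le F_h(x-1)$. Their resamplings commute. We may therefore process any block of consecutive rows in any order that extends the coordinatewise order.

One such order lists the four quadrants recursively, with the lower left first and the upper right last. In that order, *each dyadic square $Q$ is a single stage in the sense of Lemma A.1, with an interval of length $f(Q)$.*

**Step 3: Small variance forces large entropy.** Fix an integer $L\ge\log_2J$ and dyadic sides $\ell_1$ and $\ell_2=4^L\ell_1\le\sqrt H$. Independently of everything else, draw an integer $\ell\in[\ell_1,2^L\ell_1)$ with probability $1/(\ell Z)$. The normalising constant satisfies $L\log2\le Z\le L$.

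Put $b=a+\ell$ modulo $H$, and define
$$\Sigma=\mathbb E_{a,\ell}\big[\operatorname{Ent}(x_b\mid x_a)-\log\ell\big].$$

Form a random set $A$ of $J+1$ rows by starting at $a$ and taking $J$ independent gaps distributed as $\ell$, modulo $H$. The set spans less than half the cycle, so it determines the start and the gaps. Its law $\mu$ therefore has entropy $\log H+J\,\mathbb E\log(\ell Z)$. The chain rule gives
$$\mathbb E_A\operatorname{Ent}(x_A)\le\log(mH)+J(\Sigma+\mathbb E\log\ell).$$
Since $\mathbb P(x_A=x'_A)\ge e^{-\operatorname{Ent}(x_A)}$, inequality (2) and Jensen's inequality yield
$$0\ge\log\mathbb E_A\frac{4^{-J-1}e^{-\operatorname{Ent}(x_A)}}{\mu(A)}\ge-(J+1)\log4-\log m+J(\log Z-\Sigma).$$
For large $J$, it follows that
$$\Sigma\ge\log Z-2.\tag{4}$$

**Step 4: Local densities.** Join consecutive sites of the path by segments. The resulting curve has length between $H-1$ and $2H$. Let $\omega(E)$ be its expected length inside $E$, plus $H^{-1}$ times the area of $E\cap[0,H)^2$. The total mass of $\omega$ is at most $3H$.

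Write $tQ$ for the concentric dilation of $Q$ by $t$, and set $d(Q)=\omega(5Q)/\ell(Q)^2\ge1/H$. If $\ell(Q)\le\ell_2$, a curve that meets $3Q$ has length at least $\ell(Q)$ inside $5Q$. Consequently,
$$f(3Q)\le d(Q)\ell(Q),\qquad\rho(Q)\le\ell(Q)f(Q)\le d(Q)\ell(Q)^2.\tag{5}$$

Call the squares of side $\ell_2$ *top squares*. Their fivefold dilations overlap at most 25 times, so $\sum_{Q_0}\omega(5Q_0)\le75H$, where the sum is over top squares.

Inside a top square $Q_0$, put $\gamma_i=2^{i-1}d(Q_0)$ for $i\ge1$. The *$i$-heavy* squares are the maximal dyadic squares $Q\subseteq Q_0$ with $\ell(Q)\ge\ell_1$ and $d(Q)>\gamma_i$.

By the Vitali covering lemma, the squares $5Q$ with $Q$ heavy have a disjoint subfamily whose triples cover them all. They all lie in $5Q_0$. Hence
$$\sum_{Q\subseteq Q_0\ i\text{-heavy}}\ell(Q)^2\le225\,\omega(5Q_0)/\gamma_i.\tag{6}$$

Complete the $i$-heavy squares to a partition $\mathcal Q_i$ of $[0,H)^2$ by adding squares of side $\ell_1$. Then
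$$f(Q)\le2\gamma_i\ell(Q)\ \text{ for }Q\in\mathcal Q_i,\qquad\sum_{Q\in\mathcal Q_i}f(Q)\ell(Q)\le CH.\tag{7}$$
For the first bound, apply (5) to the parent of a heavy square, or to an added square itself. Both have $d\le\gamma_i$. For the second, combine the first bound with (6) for the heavy squares. For the added squares, note that a monotone path meets at most $2H/\ell_1$ of them.

For each point of $[0,H)^2$, let $\iota$ be the least $i$ such that the point lies in no $i$-heavy square, and let $\gamma=\gamma_\iota$. Both functions are constant on squares of side $\ell_1$. Inside expectations, they are evaluated at $v$.

The set $\{\iota=i\}\cap Q_0$ has area at most $450\,\omega(5Q_0)/\gamma_i$. This follows from (6) for $i\ge2$, and from the definition of $\gamma_1$ for $i=1$. Summing over $i$ and $Q_0$ gives
$$\mathbb E\frac{\gamma\,\ell_1^2}{\iota^2\rho(Q_{\ell_1}(v))}\le\frac1H\int_{[0,H)^2}\frac\gamma{\iota^2}\le C.$$
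By Jensen's inequality,
$$\mathbb E\log\gamma\le\Psi(\ell_1)+2\log\mathbb E\iota+C.\tag{8}$$
On the other hand, (5) gives $\mathbb E\log\gamma\ge\Psi(\ell_2)+(\mathbb E\iota-1)\log2$. With $\Lambda=\Psi(\ell_1)-\Psi(\ell_2)$, these two bounds imply
$$\mathbb E\iota\le C(1+\Lambda).\tag{9}$$

**Step 5: The resampled point moves slowly.** Put $\Delta=|U_b-U_a|$. Set $\xi=1+(x_b-x_a)/(m\ell)$ if $a+\ell\le H$, and $\xi=1$ otherwise. Telescoping over $a$ gives $\mathbb E[\xi\mid\ell]\le2$.

Let $\mathcal G$ be the event that all of the following hold:

- $a+\ell\le H$;
- $\ell\xi\le\ell_2$;
- the path from $v$ to $(b,x_b)$ stays in one top square.

A path changes top square at most $2H/\ell_2$ times, and each change affects at most $\ell$ values of $a$. Since $\ell/\ell_2\le2^{-L}$, this and Markov's inequality give $\mathbb P(\mathcal G^c)\le5\cdot2^{-L}\le5/J$.

On $\mathcal G$, take the smallest dyadic $Q\ni v$ with side at least $\ell\xi$. Its side lies in $[\ell_1,\ell_2]$, so $d(Q)\le\gamma$. Both $v$ and $(b,x_b)$ lie in $3Q$. Step 2 and (5) give
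$$\Delta\le f(3Q)\le2\gamma\ell\xi.\tag{10}$$

We now prove a stronger bound on average. For every $i$ and $0<\theta\le1$,
$$\mathbb P\big(\mathcal G,\ \iota=i,\ \Delta>\theta\gamma\ell\big)\le\frac C{\theta Z}.\tag{11}$$

Fix $\ell$. Call $Q\in\mathcal Q_i$ *large* if $\ell(Q)>\theta\ell$, and *small* otherwise.

*Case 1: the path visits a large square $Q$ in rows $(a,b]$.* If $Q$ is heavy, then $\iota=i$ implies $v\notin Q$. Visits to a square are consecutive, so the path first enters $Q$ in those rows. For a given path, this happens for at most $\ell$ values of $a$. If $Q$ is not heavy, its side is $\ell_1\le\ell$, and it meets those rows for at most $2\ell$ values of $a$. Summed over $a$, the probability of this case is at most
$$2\ell\sum_{Q\text{ large}}f(Q).$$

*Case 2: in rows $(a,b]$, the path visits only small squares of one top square $Q_0$.* Run a second point from $U_a$ through these rows with the same redraw values, but skip all sites outside the small squares of $Q_0$. In the present case it ends at $U_b$.

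Apply Lemma A.1 and Markov's inequality to the second point, without conditioning on the case. Its displacement exceeds $\theta\gamma_i\ell$ with probability at most
$$\sum_Q\frac{f(Q)^3}{3(\theta\gamma_i\ell)^2}\le\frac43\sum_Qf(Q)\Big(\frac{\ell(Q)}{\theta\ell}\Big)^2,$$
by (7). These sums run over the small squares of $Q_0$ that meet rows $(a,b]$. Each small square does so for at most $2\ell$ values of $a$.

Add the two cases, sum over $Q_0$, and average over $a$ and $\ell$. Using $\sum_{\ell\ge1}\min(1,t^2/\ell^2)\le2t$, the probability in (11) is at most
$$\frac3{HZ}\sum_{Q\in\mathcal Q_i}f(Q)\sum_{\ell\ge1}\min\Big(1,\frac{\ell(Q)^2}{\theta^2\ell^2}\Big)\le\frac6{\theta HZ}\sum_{Q\in\mathcal Q_i}f(Q)\ell(Q).$$
Now (7) proves (11).

Define
$$\sigma=\frac{\iota^2\gamma\ell}Z,\qquad Y=\frac Z{\iota^2}\min\Big(1,\frac\Delta{\gamma\ell}\Big).$$
Apply (11) with $\theta=ti^2/Z$, and sum over those $i$ for which $\theta<1$. This gives $\mathbb P(\mathcal G,\,Y>t)\le C/t$.

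On $\mathcal G$, inequality (10) gives $1+\Delta/\sigma\le2\xi(1+Y)$. Off $\mathcal G$, we use $\sigma\ge1/(HJ)$, which gives $\log(1+\Delta/\sigma)\le CJ$. Therefore
$$\mathbb E\log(1+\Delta/\sigma)\le C.\tag{12}$$

**Step 6: Slow movement forces small entropy.** Fix $a$ and $\ell$. The point $U_a$ determines $x_a$ and $\sigma$. Given $U_a$, the density of $U_b$ on $(F_b(x-1),F_b(x)]$ is $\mathbb P(x_b=x\mid x_a)/\mathbb P(x_b=x)$.

Compare this with the probability density $t\mapsto(2\sigma)^{-1}(1+|t-U_a|/\sigma)^{-2}$ on $\mathbb R$. Non-negativity of relative entropy gives
$$\operatorname{Ent}(x_b\mid x_a)\le\operatorname{Ent}(x_b)+\mathbb E\big[\log(2\sigma)+2\log(1+\Delta/\sigma)\mid a,\ell\big].$$
Average over $a$ and $\ell$, and write $\Gamma=\Psi(1)-\Psi(\ell_1)$. By (3), (8) and (12),
$$\Sigma\le\log m-\Gamma+4\log\mathbb E\iota-\log Z+C.$$
Together with (4) and (9), this yields
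$$L^2e^\Gamma\le Cm(1+\Lambda)^4.\tag{13}$$

**Step 7: Iteration over scales.** Apply (13) to consecutive ranges $s=1,2,\dots$, with $L_s=\lfloor J2^{-s-2}\rfloor$. The first range starts at $\ell_1=1$, and each later range starts where the previous one ends. All sides are at most $\sqrt H$, since $\sum_s2L_s\le J/2$.

We have $\Gamma_1=0$ and $\Gamma_{s+1}=\Gamma_s+\Lambda_s\ge\Lambda_s$. As long as $L_s\ge\log_2J$, inequality (13) and $m\le c_0J^2$ give
$$(1+\Gamma_{s+1})^4\ge\frac{e^{\Gamma_s}}{C_1c_0\,4^s}$$
for an absolute constant $C_1$. Choose $c_0$ so that
$$C_1c_0\le\min_{s\ge1}64^{-s}\exp(2^{s-1}-1),$$
where the minimum is positive. Induction then gives $1+\Gamma_{s+1}\ge2^s$.

Take the least $s$ with $2^s>1+\log m$. Then $2^s=O(\log J)$, so for large $J$ the condition on $L$ holds in every range up to $s$. We obtain $\Gamma_{s+1}>\log m$, which contradicts (3). ∎

### A.4 Proof of Theorem 6.1

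Write $y=\log(1+\varepsilon^4H)$.

**Lower bound.** Follow the walker of Section 5 until it finishes or runs out of sweeps. Its number of moves, minus the sum of the step sizes it has met, is a martingale. The final variance is at most the expected number of moves, hence at most $H$.

Fix layers $h_1<\dots<h_g$. By optional stopping, the martingale increments between the moves from these layers have total second moment at most $H$. With probability at least $3/4$, their absolute values sum to at most $2\sqrt{Hg}$.

Put $\tau_k=\sum_{j<k}\min_h\alpha_{j,h}$ and $j_i=k_{h_i}$. By flatness and $|\nu|\ge3/4$, a set of $\nu$-mass at least $1/2$ satisfies
$$\sum_{i<g}\big|h_{i+1}-h_i-(\tau_{j_i}-\tau_{j_{i+1}})\big|\le3\sqrt{Hg}.\tag{14}$$

Now count all tuples $(h_i,j_i)_{i\le g}$ that satisfy (14). There are at most $\binom ng$ choices of sweeps and $H$ choices of $h_1$. The gaps between layers form an integer point in a prescribed $\ell^1$ ball in $\mathbb R^{g-1}$. A volume comparison bounds the number of such points by $(C\sqrt{H/g})^{g-1}$.

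Summed over all choices of layers, these tuples have mass at least $\frac12\binom Hg$. Lemma 5.1 and Cauchy–Schwarz give
$$\varepsilon^2\ge\frac{4^{-g-1}\binom Hg^2}{\binom ng\,H\,(C\sqrt{H/g})^{g-1}}\ge\frac1{\sqrt H}\Big(\frac{cH^{3/2}}{n\sqrt g}\Big)^g.$$
Thus $n\ge cH^{3/2}g^{-1/2}(\varepsilon^4H)^{-1/(2g)}$.

Take $g=\lceil y\rceil$. If $\varepsilon^4H\le1$, then $g=1$ and $y$ is comparable to $\varepsilon^4H$. Otherwise $g$ is comparable to $y$, and $(\varepsilon^4H)^{1/(2g)}\le\sqrt e$. In both cases $n\ge cH^{3/2}/\sqrt y$.

**Upper bound.** Take an even $n\ge8H$, use the step size $\alpha=4H/n$, and average the last $n/2$ iterates. The argument is the same for every layer, so consider layer 1. A Chernoff bound gives $1-|\nu|\le e^{-H/4}$.

The walker's waiting times are independent and geometric. Their characteristic function satisfies $|\varphi(t)|^2\le(1+2t^2/(\pi\alpha)^2)^{-1}$ on $[-\pi,\pi]$. By Fourier inversion, a sum of $j\ge2$ of them has all point probabilities at most $C\alpha/\sqrt j$. This bound is immediate for $j=1$. The uniform starting sweep gives each $k_h$ point probabilities at most $2/n$. Therefore
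$$V_{1/p}(\nu)\le\frac{2H}{pn}\sum_{g\ge0}\ \sum_{\substack{j_1,\dots,j_g\ge1\\j_1+\dots+j_g\le H}}\ \prod_{i=1}^g\frac{C\alpha}{p\sqrt{j_i}}.$$

Insert the factor $e^{\beta(H-\sum_ij_i)}\ge1$, with $\beta=4\pi C^2\alpha^2/p^2$. Since $\sum_je^{-\beta j}/\sqrt j\le\sqrt{\pi/\beta}$, the sum over $g$ is bounded by a geometric series of ratio $1/2$. This gives
$$V_{1/p}(\nu)\le\frac{4H}{pn}\exp\Big(\frac{CH^3}{p^2n^2}\Big).$$

Let $n\ge KH^{3/2}/\sqrt y$, with $K$ large in terms of $p$. The right side is then at most $\frac12\sqrt{y/H}\,e^{y/4}$. This is at most $\varepsilon^2/2$, because $ye^{y/2}\le e^y-1$. For large $H$, the squared bias is also at most $\varepsilon^2/2$. ∎

### A.5 Proof of Theorem 6.2

For any integer $B\ge20J/p$, the schedule of Section 4 has at most $N=14H(J+\varepsilon^{-2})$ slots. Choose
$$B=\big\lceil\max\{20J/p,\ 4\log(SN/\delta)\}\big\rceil.$$

Replace each slot by $\lceil2B/q\rceil$ episodes. A state in an active layer uses its prescribed step sizes on its first $B$ visits in the slot, and step size zero afterwards. By a Chernoff bound, a given state receives fewer than $B$ visits with probability at most $e^{-B/4}$. So with probability at least $1-\delta$, every state receives enough visits in every slot.

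Whether a visit is used is decided before its outcome is drawn. We may therefore generate the episodes by giving each used visit the corresponding outcome of the sweep model, and giving all other visits fresh outcomes.

By Appendix A.2, no layer is active in a slot in which it is read. The way updates of different states are interleaved within a slot is therefore irrelevant, and the averaging weights can be placed at slot boundaries. On the event above, the episodic output equals the output of Theorem 4.1.

The number of episodes is at most $3/q$ times the number of sweeps. Since $S\ge H$, this gives the stated bound. ∎
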